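# ON THE NUMBER OF CONTINUOUS RULES NEEDED TO LEARN REDUNDANT KINEMATICS AT THE OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sectional category counts the continuous modules needed to invert a known kinematic map. We determine how many are needed to invert an unknown map as accurately as the data allow. A map of smoothness $\beta\ge1$, with $n$ joint coordinates and $r<n$ task coordinates, is observed without noise at $N$ random configurations. With any number of modules from the sectional category up to $r$, the minimax uniform task error has order $N^{-\beta/n}$. With $r+1$ modules it drops to $(\log N/N)^{1/r}N^{-(\beta-1)/n}$, and no further modules improve it. For manipulation planning, the same change of exponent occurs at exactly $\mathrm{cat}(E\times\mathbb T^r)$ rules, where $E$ is the configuration region. Topologically minimal representations can therefore be polynomially suboptimal in sample size. We also locate the noise level at which this separation disappears. The proofs combine percolation, Lusternik–Schnirelmann category, and a multiscale prior.

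## 1 INTRODUCTION

A redundant arm needs only one configuration per target, so learning to reach may be cheaper than learning the forward map. Random configurations have spacing about $N^{-1/n}$, while their task values have the much smaller spacing $N^{-1/r}$. Nearly every target has therefore almost been reached already. However, neighboring targets are reached by unrelated configurations, and a continuous rule cannot jump between them.

Robot learning uses both kinds of representation. Memory-based controllers retrieve a stored configuration and refine it with a local model (Atkeson et al., 1997; Baranes and Oudeyer, 2013). Goal babbling grows one smooth inverse by active exploration (Rolf et al., 2010). Ensembles avoid topological obstructions by switching among continuous predictors (Xiang and Li, 2020). Lim (2026) gives Lipschitz upper bounds for inverse regression from labelled task-space grids.

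The closest statistical results concern forward or invertible maps. The optimal uniform forward error is $(\log N/N)^{\beta/n}$ without noise (Bauer et al., 2017; Krieg and Sonnleitner, 2020) and $(\log N/N)^{\beta/(2\beta+n)}$ with fixed noise (Stone, 1982). Okuno and Imaizumi (2021) show that invertibility does not improve the minimax exponent of noisy planar regression. These problems do not let the learner choose a point of a positive-dimensional fiber.

Topology counts continuous inverse selections (Schwarz, 1966), motion planners (Farber, 2003), and manipulation rules (Pavešić, 2019). Our starting point is Anonymous (2026), who proves that the inverse count $B_0$ and the manipulation count $M_0$ persist under small task error. That paper also exhibits a parametric family whose sample cost is independent of both counts, and gives a sufficient budget for a supplied, labelled atlas.

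We ask *how the best achievable error depends on the number of continuous rules when the learner chooses the atlas from forward observations.* There are two thresholds for each task. The classical counts $B_0$ and $M_0$ decide whether the error can tend to zero. The counts $r+1$ and $\mathrm{cat}(E\times\mathbb T^r)$ decide its exponent. To our knowledge, both the second thresholds and the optimal rate beyond them are new. That rate is polynomially faster than the guarantee obtained from uniform forward regression.

## 2 WHICH EXPERIMENT AND WHICH COUNTS?

Let $Q$ be a closed connected Riemannian $n$-manifold. Let $Y\subset\mathbb R^D$ be a properly embedded smooth $r$-manifold, with $1\le r<n$. A smooth nominal map $p:Q\to Y$ is known. The workspace $W\subset Y$ is a compact connected smooth $r$-manifold of attained regular values, possibly with boundary. Fix a component $E$ of $p^{-1}(W)$. Then $p:E\to W$ is a fiber bundle.

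To leave room for corrections, enlarge $W$ by a thin open collar to $W^+$, whose closure still consists of regular values. Let $E^+\supset E$ be the corresponding component of $p^{-1}(W^+)$. It retracts onto $E$. If $W$ has no boundary, nothing is added.

The true map is an unknown member of

$$\mathcal H=\{F:Q\to Y:\ \|F-p\|_{C^\beta}\le\eta\},\qquad\beta\ge1.$$

Here $\eta>0$ is sufficiently small and fixed. The Hölder norm uses derivatives through order $\lceil\beta\rceil-1$, so $\beta=1$ gives the Lipschitz class. The learner observes $(X_i,F(X_i))$ for $i\le N$. The $X_i$ are independent, with a common density on $Q$ bounded between positive constants. Learners may be randomized.

An *inverse atlas* of size $M$ is an open cover $U_1,\dots,U_M$ of $W$ with continuous maps $g_i:U_i\to E^+$. Its error is $\max_i\sup_{y\in U_i}|F(g_i(y))-y|$.

A *manipulation atlas* covers $E\times W$ instead. Each rule continuously assigns to $(q,y)$ a path in $E^+$ starting at $q$. Its error is measured at the endpoint, which we call its *output*. As in the classical definitions, domains may overlap or be disconnected.

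Write $B_0$ and $M_0$ for the least sizes of exact inverse and manipulation atlases for $p$. Define

$$\mathcal E^{\rm inv}_N(M)=\inf\Big\{\varepsilon:\ \text{some learner of size-}M\text{ inverse atlases has }\sup_{F\in\mathcal H}\mathbb P(\text{error}>\varepsilon)\le\tfrac1{10}\Big\},$$

and define $\mathcal E^{\rm man}_N(M)$ likewise. Three lengths recur:

$$\ell=N^{-1/n},\qquad\bar\ell=(\log N/N)^{1/n},\qquad\delta=(\log N/N)^{1/r}.$$

Redundancy gives $\delta\ll\ell$. Throughout, $N$ is large. Constants may depend on the geometry, $\beta$, $\eta$, and the density bounds, but not on $N$ or $M$. Category is unreduced, so $\mathrm{cat}(\mathbb T^r)=r+1$.

### 2.1 Covers that are small in the task variable

Let $Z$ be a compact connected manifold, possibly a point. Call an open subset of $Z\times W$ *$t$-fine* if it is a disjoint union of open pieces with two properties. The projection of each piece to $Z$ is null-homotopic, and its image in $W$ has diameter at most $t$.

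**Proposition 1 (The workspace can be replaced by a torus).** *For all sufficiently small $t$, the least number of $t$-fine sets covering $Z\times W$ is $\mathrm{cat}(Z\times\mathbb T^r)$.*

*Proof.* This number is nondecreasing as $t\downarrow0$. Denote its supremum by $\mathrm{fine}(W)$.

Suppose $f:W\to W'$ is a continuous map of compact manifolds with finite fibers. Surround the points of a fiber by disjoint open sets of diameter at most $t$. Their union contains the preimage of a neighborhood of the base point. By the Lebesgue number lemma, every sufficiently small subset of $W'$ has its preimage in such a union. Pulling back fine covers and splitting their pieces gives $\mathrm{fine}(W)\le\mathrm{fine}(W')$.

Such a map exists between any two compact smooth $r$-manifolds. Triangulate the first, subdivide barycentrically, and send the barycenter of each $j$-simplex to vertex $j$ of a standard $r$-simplex. Then embed that simplex in the second manifold. Hence $\mathrm{fine}(W)=\mathrm{fine}(\mathbb T^r)$.

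For small $t$, a $t$-fine set is contractible within $Z\times\mathbb T^r$. Thus $\mathrm{fine}(\mathbb T^r)\ge\mathrm{cat}(Z\times\mathbb T^r)$.

Conversely, take a categorical cover $\{V_i\}$ and an open shrinking with $\overline{V_i'}\subset V_i$. The projection $V_i\to\mathbb T^r$ lifts to $\mathbb R^r$, and the lift is bounded on $V_i'$. The preimage of $V_i'$ under $(z,\theta)\mapsto(z,m\theta)$ therefore consists of $m^r$ disjoint open sheets. Each has task diameter $O(1/m)$ and null-homotopic projection to $Z$. Let $m\to\infty$. □

For a point $Z$, this is Lebesgue's covering theorem. Dimension-theoretic covers are a familiar tool for estimating category; see Dranishnikov (2018). Put

$$M_*=\mathrm{cat}(E\times\mathbb T^r).$$

Proposition 1 gives $M_0\le\mathrm{cat}(E\times W)\le M_*$, and likewise $B_0\le r+1$. The standard cup-length and product estimates (Cornea et al., 2003) give $\mathrm{cl}(E)+r+1\le M_*\le\mathrm{cat}(E)+r$.

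Table 1: Thresholds for consistency and for the optimal rate. Section 5 gives the calculations.

| Nominal map | $B_0$ | $r+1$ | $M_0$ | $M_*$ |
|---|---|---|---|---|
| Projection $\mathbb T^n\to\mathbb T^r$ | 1 | $r+1$ | $r+1$ | $n+r+1$ |
| Planar 3R position, regular annulus | 1 | 3 | 2 | 5 |
| Pointing map $\mathrm{SO}(3)\to S^2$ | 2 | 3 | 2 | 6 |
| Spatial 7R pose, regular ball | 1 | 7 | 1 | 8 |

## 3 MINIMAX RATES FOR A GIVEN NUMBER OF RULES

### 3.1 Inverse selection

**Theorem 2 (Exact rates for every module count).**

$$\mathcal E_N^{\rm inv}(M)\asymp\begin{cases}1,&M<B_0,\\[2pt] N^{-\beta/n},&B_0\le M\le r,\\[2pt] (\log N/N)^{1/r}\,N^{-(\beta-1)/n},&M\ge r+1.\end{cases}$$

*The last lower bound also holds for selections with no continuity requirement.*

With $r+1$ modules, the workspace can be cut into pieces of diameter $\delta$. Each piece uses a nearby sample and a Jacobian estimate of accuracy $\ell^{\beta-1}$. This gives error $\delta\ell^{\beta-1}$. Thus one order of smoothness is paid for in the task dimension, and the rest in the joint dimension.

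An atlas with error much smaller than $\ell^\beta$ must keep its outputs within a small multiple of $\ell$ of the samples. These neighborhoods do not percolate. The domains must therefore split into small pieces, and Proposition 1 forces $r+1$ of them.

The middle rate has no logarithm because a section can use redundancy to bend around the largest holes in the sample. Appendices B and C give the proofs.

For $\beta=1$, accuracy $\varepsilon$ takes order $\varepsilon^{-n}$ samples when $B_0\le M\le r$. It takes order $\varepsilon^{-r}\log(1/\varepsilon)$ samples when $M\ge r+1$.

### 3.2 Manipulation planning

**Theorem 3 (The statistical threshold for manipulation).** *If $M<M_0$, then $\mathcal E^{\rm man}_N(M)\asymp1$. If $M_0\le M<M_*$, then*

$$cN^{-\beta/n}\le\mathcal E^{\rm man}_N(M)\le C(\log N/N)^{\beta/n}.\tag{1}$$

*If $M\ge M_*$, then $\mathcal E^{\rm man}_N(M)\asymp(\log N/N)^{1/r}N^{-(\beta-1)/n}$.*

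An accurate planner must bring every starting configuration close to some sample. Its paths then contract the pieces of its domains within $E$. This is why the category of the configuration region enters. The proof is also in Appendices B and C.

### 3.3 An exact staircase on the torus

Both ends of Eq. (1) occur, even for a single map.

**Proposition 4.** *For the coordinate projection $\mathbb T^n\to\mathbb T^r$,*

$$\mathcal E_N^{\rm man}(M)\asymp\begin{cases}1,&M\le r,\\ (\log N/N)^{\beta/n},&M=r+1,\\ N^{-\beta/n},&r+2\le M\le n+r,\\ (\log N/N)^{1/r}N^{-(\beta-1)/n},&M\ge n+r+1.\end{cases}$$

A cup product forces an atlas of $r+1$ rules to send some output into the largest hole. One additional rule permits a detour. Appendix D gives both arguments.

## 4 WHAT EXTRA RULES CANNOT ACHIEVE UNDER NOISE

Suppose the responses are $F(X_i)+\sigma\zeta_i$, with independent standard Gaussian vectors $\zeta_i\in\mathbb R^D$. The level $\sigma\in(0,1]$ is known and may depend on $N$. Put $\nu=(\sigma^2\log N/N)^{\beta/(2\beta+n)}$.

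**Theorem 5 (Noise crossover).** *Assume $M\ge B_0$ for inverse selection, or $M\ge M_0$ for manipulation.*

*(a) If $\sigma\ge\bar\ell^\beta$, the minimax error has order $\nu$ for every such $M$.*

*(b) If $\sigma\le\bar\ell^\beta$, then, up to powers of $\log N$, the minimax error is $\ell^\beta$ below the second threshold ($r+1$ or $M_*$, respectively). From that threshold onward it is $\sigma+\delta\ell^{\beta-1}$.*

Extra rules thus improve the exponent exactly when $\sigma$ is polynomially smaller than $N^{-\beta/n}$. At fixed noise and $\beta=1$, every inverse representation has sample exponent $n+2$. The exponent $r+2$ for labelled sections (Anonymous, 2026) cannot be reached from passive forward data. Appendix E proves the theorem.

## 5 ROBOT EXAMPLES

For the torus projection, a global section gives $B_0=1$ and $M_0=\mathrm{TC}(\mathbb T^r)=r+1$. Also $M_*=\mathrm{cat}(\mathbb T^{n+r})=n+r+1$.

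For a planar 3R arm, take a regular annulus centered at the base. Rotation of the first joint and transport in the radial direction give $E\cong W\times S^1$. Hence $B_0=1$, $M_0=\mathrm{TC}(S^1)=2$, and $M_*=\mathrm{cat}(\mathbb T^4)=5$.

The pointing map has no global section, so $B_0=2$. Two manipulation rules suffice. One follows the short geodesic when $y\ne-p(q)$. The other applies when $y\ne p(q)$, and first uses the frame $q$ to turn to $-p(q)$. Since $\mathrm{SO}(3)$ has mod-two cup length three and category four, $M_*=6$.

For a 7R arm over a ball of regular poses, $E\cong W\times S^1$. One rule then suffices for either task when the map is known. Learning at the optimal rate requires seven inverse modules or eight manipulation rules.

## 6 CONCLUSION

Topology enters the minimax exponent of passive kinematic learning through $r+1$ and $\mathrm{cat}(E\times\mathbb T^r)$. The gap between the two manipulation thresholds can be as large as the number of joints.

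The results concern uniform error over a nonparametric class on a regular workspace. They do not give lower bounds for rigid arms with finitely many unknown parameters, and their constants depend on dimension. The optimal atlases have many connected pieces. For general manipulation maps, the logarithmic factor in Eq. (1) remains undetermined.

## A LOCAL GEOMETRY AND INTERPOLATION

Balls are open. An *$h$-net* is a maximal $h$-separated set, so every point is at distance less than $h$ from it. "With high probability" means with probability $1-o(1)$, uniformly over $\mathcal H$.

### A.1 Correcting and straightening

Apply the implicit function theorem in the directions orthogonal to $\ker dp$. For $q$ near $p^{-1}(\overline{W^+})$ and $y\in Y$ with $|p(q)-y|<\rho_0$, it gives a smooth map

$$\gamma(q,y)=\exp_qv(q,y),\qquad p(\gamma(q,y))=y,\qquad|v(q,y)|\le C|p(q)-y|.$$

Choose $\rho_0$, and then $\eta$, small relative to the collar. All short geodesics used below then stay in $E^+$.

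Suppose an atlas has error below $\rho_0$ for $F=p$. Applying $\gamma$ makes it exact. For manipulation, append the correcting geodesic and retract the path onto $E$. This is the stability argument of Anonymous (2026). Since errors are bounded, it proves the constant regimes of Theorems 2 and 3.

**Lemma 6.** *For each $F\in\mathcal H$ there is a 2-bi-Lipschitz homeomorphism $\Psi_F:Q\to Q$, within $C\eta$ of the identity, such that $F=p\circ\Psi_F$ on a fixed neighborhood of $p^{-1}(\overline{W^+})$.*

*Proof.* Take a cutoff $\chi$ equal to one on such a neighborhood and supported where $v$ is defined. Put $\Psi_F(q)=\exp_q(\chi(q)v(q,F(q)))$. Since $v(q,p(q))=0$, the displayed vector field has uniform and Lipschitz norms $O(\eta)$. The bi-Lipschitz bounds follow in charts for nearby points, and from the uniform bound for distant points. Invariance of domain gives surjectivity. □

Given $\widehat F\in\mathcal H$, we can *transfer* an exact atlas for $p$ by applying $\Psi_{\widehat F}^{-1}$ to its outputs. For manipulation, append the short geodesic to the new output. The result is exact for $\widehat F$. Its error under $F$ is the supremum of $|F-\widehat F|$ over its outputs.

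### A.2 Resolved points

Call $b\in Q$ *$h$-resolved* by $T\subset Q$ if every point of $B(b,h)$ is within $\kappa h$ of $T$. The constant $\kappa$ is fixed in the next proof. Unless stated otherwise, $T$ is the sample. The lemma is a standard local sampling inequality (Wendland, 2005).

**Lemma 7.** *Let $h$ be small and let $b$ be $h$-resolved by $T$. If $\|u\|_{C^\beta}\le1$ and $|u|\le\tau$ on $T$, then*

$$\sup_{B(b,h)}|u|+h\,\mathrm{Lip}(u|_{B(b,h)})\le C(h^\beta+\tau).$$

*Proof.* In normal coordinates, let $P$ be the Taylor polynomial of degree $\lceil\beta\rceil-1$ at $b$. On $B(b,2h)$ we have $|u-P|\le Ch^\beta$ and $\mathrm{Lip}(u-P)\le Ch^{\beta-1}$. Put $\|P\|=\sup_{B(b,h)}|P|$. Equivalence of norms gives $\mathrm{Lip}(P|_{B(b,2h)})\le C_1\|P\|/h$, with $C_1\ge1$. Comparison with a nearby point of $T$ yields

$$\|P\|\le\tau+Ch^\beta+C_1\kappa\|P\|.$$

Take $\kappa=1/(2C_1)$. □

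If $b$ is unresolved, one of boundedly many fixed balls of radius $\kappa h/2$ in $B(b,2h)$ contains no sample. For $m$ points that are $4h$-separated, it follows that

$$\mathbb P(\text{all are unresolved})\le(Ce^{-cNh^n})^m.\tag{2}$$

If $h=A\bar\ell$ with $A$ large, a union bound over a $\kappa h/2$-net shows that all points are resolved with high probability.

## B PROOFS OF THE UPPER BOUNDS

Let $\widehat F\in\mathcal H$ interpolate the data. Compactness of $\mathcal H$ in the uniform norm permits a measurable choice. Put $u=F-\widehat F$, which vanishes on the sample.

Lemma 7 with $h=A\bar\ell$ gives $\|u\|_\infty\le C\bar\ell^\beta$ with high probability. Transferring $M_0$ exact rules proves the upper bound in Eq. (1). In the rest of this appendix, $h=A\ell$ for a large constant $A$.

### B.1 The fast rate

Call a sample in $E^+$ an *anchor* if it lies within $h/2$ of a resolved point. We first show that, with high probability, every $y\in W$ has an anchor $X$ with $|F(X)-y|\le C\delta$.

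Fix $y$. By Lemma 6, the set $\Psi_F^{-1}(E\cap p^{-1}(y))$ contains $m\ge ch^{r-n}$ points that are $4h$-separated. Apply Eq. (2) to the first half of the sample. At least half of these points are resolved, except with probability

$$2^m(Ce^{-cA^n})^{m/2}\le e^{-m}.$$

Let $A'$ be another constant. For each resolved point $b$ among them, the set

$$\{q\in B(b,h/2):|F(q)-y|\le A'\delta\}$$

has volume at least $ch^{n-r}(A'\delta)^r$. This follows from Lemma 6, regularity of $p$, and $\delta\ll h$. These sets are disjoint, so their union has volume at least $c(A'\delta)^r$. The second half of the sample misses it with probability at most $N^{-cA'^r}$. For large $A'$, a union bound over a $\delta$-net of $W$ proves the claim.

By Proposition 1, cover $W$ by $r+1$ sets that are $\delta$-fine. For each piece choose an anchor $X$ whose task value is within $C\delta$ of all its targets. On that piece set

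$$g(y)=\Psi_{\widehat F}^{-1}\big(\gamma(\Psi_{\widehat F}(X),y)\big).\tag{3}$$

Then $\widehat F(g(y))=y$ and $d(g(y),X)\le C\delta<h/2$. Lemma 7 gives

$$|F(g(y))-y|=|u(g(y))-u(X)|\le C\delta\ell^{\beta-1}.$$

Pieces of one domain are disjoint and open, so these formulas define continuous modules.

For manipulation, use a $\delta$-fine cover of $E\times W$ by $M_*$ sets. On each piece, the null-homotopy moves $q$ continuously to a fixed configuration. Continue along a fixed path to the anchor, and then along the short geodesic to $g(y)$. The error bound is unchanged.

### B.2 Detours around unresolved regions

The next lemma adapts the stacked-cone construction of Lipschitz percolation (Dirr et al., 2010). Its deterministic form allows repeated use in overlapping charts.

**Lemma 8.** *Let $s$ be a Lipschitz section of $p:E\to W$ over a compact set $K$. There are $R\ge3$ and $\epsilon_0>0$ with the following property. Let $m\ge2$ be an integer and $0<mt\le\epsilon_0$. Suppose a finite set $\mathcal B\subset Q$ contains no distinct points $b_1,\dots,b_m$ with*

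$$\sum_{i<m}d(b_i,b_{i+1})\le Rmt.\tag{4}$$

*Then some continuous section over $K$ is within $Cmt$ of $s$ and stays at distance at least $t$ from $\mathcal B$.*

*Proof.* Since $n>r$, we can write $K$ as a union of compact sets $K_1,\dots,K_J$, each with a smooth vertical vector field that does not vanish on $s(K_j)$. Take these fields compactly supported in $E^+$.

We construct sections $s_j$ over $K$, starting from $s_0=s$. Each will have a bounded Lipschitz constant, lie within $Cmt$ of $s$, and have the required clearance over $K_1\cup\dots\cup K_j$. All constants are independent of $m$, $t$, and $\mathcal B$.

Let $\Sigma(y,\theta)$ be the image of $s_{j-1}(y)$ under the time-$\theta$ flow of the $j$th field. Then $p(\Sigma(y,\theta))=y$, and $\Sigma$ is $L$-Lipschitz for $0\le\theta\le1$. For small $\epsilon_0$, for $y$ near $K_j$, and for small times, we also have

$$d(\Sigma(y,\theta),\Sigma(y,\theta'))\ge|\theta-\theta'|/L.$$

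Suppose $\Sigma(y,\theta)$ and $\Sigma(y',\theta')$ in this range are within $t$ of the same point. Applying $p$ bounds $|y-y'|$, and the last inequality then bounds $|\theta-\theta'|$. Thus, for a constant $H$,

$$|y-y'|+|\theta-\theta'|<Ht.\tag{5}$$

Start with the function $\phi=0$ on $K$. Whenever some $y\in K_1\cup\dots\cup K_j$ and $b\in\mathcal B$ satisfy $d(\Sigma(y,\phi(y)),b)<t$, record $b$ together with $(y_b,\theta_b)=(y,\phi(y))$. Then replace $\phi$ by

$$\max\{\phi,\ \theta_b+Ht-|\,\cdot-y_b|\}.$$

If $\theta_b=0$, the clearance of $s_{j-1}$ forces $y_b\in K_j$. Otherwise an earlier cone attains the value $\theta_b$ at $y_b$. Call its point the parent of $b$. Along a chain $b_1,\dots,b_k$ from a root to a descendant, with records $(y_i,\theta_i)$, we have

$$\theta_{i+1}=\theta_i+Ht-|y_{i+1}-y_i|,\qquad\theta_k+\sum_{i<k}|y_{i+1}-y_i|=(k-1)Ht.\tag{6}$$

We claim inductively that recorded points are distinct and that every chain has fewer than $m$ points. While this holds, Eq. (6) shows that $\phi\le mHt$ and that $\phi$ is supported within $mHt$ of $K_j$. Hence Eq. (5) applies at the next step.

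A recorded $b$ cannot be selected again. Indeed, $\phi(y)-\theta_b\ge Ht-|y-y_b|$ would contradict Eq. (5).

If a chain reached $m$ points, Eq. (6) would give $\sum|y_{i+1}-y_i|\le mHt$ and $\sum|\theta_{i+1}-\theta_i|\le2mHt$. Then $\sum d(b_i,b_{i+1})\le(3LH+2)mt$, which is excluded once $R\ge3LH+2$. This proves the claim.

The procedure stops because $\mathcal B$ is finite. The final $\phi$ is 1-Lipschitz, and $s_j(y)=\Sigma(y,\phi(y))$ has the required properties. Take $s_J$. □

### B.3 The middle rate for inverse selection

Shrinking and smooth approximation give $B_0$ Lipschitz sections over compact sets whose relative interiors cover $W$. Fix $R$ and $\epsilon_0$ that work for all of them. Let $\mathcal B$ be the set of unresolved points of an $h$-net, and put $m=\lceil\log N\rceil$.

The sums $\sum_{b'}e^{-d(b,b')/h}$ over the net are uniformly bounded. Consequently, at most $CNe^{4Rm}C^m$ sequences of $m$ net points have total length at most $4Rmh$. Among $m$ distinct net points, at least $cm$ are $4h$-separated. By Eq. (2), the probability that $\mathcal B$ contains such a sequence of distinct points is at most

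$$CNe^{4Rm}C^m(Ce^{-cA^n})^{cm}.$$

This tends to zero for large $A$.

Outside this event, Lemma 8 applies to $\Psi_{\widehat F}(\mathcal B)$ with $t=2h$. Transfer the resulting sections to $\widehat F$. Their outputs are at distance at least $h$ from $\mathcal B$, so each lies within $h$ of a resolved net point. Lemma 7 bounds the error by $C\ell^\beta$.

## C PROOFS OF THE LOWER BOUNDS

It suffices to find a prior on $\mathcal H$, independent of the sample locations, under which every learner fails with probability at least $1/4-o(1)$.

Let $\Pi$ be nearest-point projection onto $Y$, and put $F_w=\Pi\circ(p+w)$. If $\|w\|_{C^\beta}$ is at most a small constant, then $F_w\in\mathcal H$ and $|F_w-p|\le C|w|$.

For $b\in Q$, choose a unit vector $e_b\in T_{p(b)}Y$. Let $\psi_{b,h}$ be a rescaled smooth radial cutoff, equal to one on $B(b,2h)$ and supported in $B(b,3h)$. The derivative of $\Pi$ at $p(b)$ fixes $e_b$. For small $h$, uniformly small $w,w'$, and $q\in B(b,3h)$, we therefore have

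$$w'(q)-w(q)=2\Delta e_b\quad\Longrightarrow\quad|F_{w'}(q)-F_w(q)|\ge|\Delta|.\tag{7}$$

At least one of these two maps then misses any given target by $|\Delta|/2$.

The *sign prior* at scale $h$ and amplitude $a\le ch^\beta$ is

$$w=a\sum_b\epsilon_b\psi_{b,h}e_b,\tag{8}$$

where $b$ ranges over an $h$-net and the $\epsilon_b$ are independent uniform signs. Bounded overlap gives $F_w\in\mathcal H$ for small $c$.

### C.1 Below the second threshold

Use Eq. (8) with $h=\alpha\ell$ and $a=ch^\beta$, where $\alpha$ is a small constant. Let $O=\bigcup_iB(X_i,4h)$ and $m=\lceil\log N\rceil$.

The expected number of sequences of $m$ distinct samples with consecutive distances at most $8h$ is at most $N(C\alpha^n)^{m-1}=o(1)$. Thus, with high probability, all components of $O$ have diameter at most $8mh=o(1)$. Work on this event.

Condition on the locations, the learner's randomness, and every sign whose bump meets the sample. This fixes the atlas.

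Suppose some output lies outside $O$. The bump at its nearest net point equals one there and misses the sample. Its sign is still uniform. By Eq. (7), the error is at least $a/2$ with conditional probability at least $1/2$.

Suppose instead that all outputs lie in $O$. Split each domain according to the component of $O$ containing the output. If the error were at most $a$, each piece would have task diameter at most $2a+Cmh=o(1)$.

For manipulation, the paths would also deform the projection of each piece to $E$ into a small ball in $E^+$. Retracting onto $E$ shows that this projection would be null-homotopic.

In either task, the cover would be $o(1)$-fine. Proposition 1 excludes this when $M\le r$ for inverse selection, or $M<M_*$ for manipulation. This proves both middle lower bounds.

### C.2 A multiscale prior for arbitrary selections

For the last lower bound, let the learner return any configuration $g(y)$ for each target. This covers manipulation too, by fixing the start and taking outputs. Such a learner can seek out clusters of samples, where the Jacobian is unusually well determined. We need a prior that keeps some uncertainty inside clusters.

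Replace the sample by a Poisson process whose intensity is $2N$ times the sampling density. With high probability it has at least $N$ points, and we pass a random selection of $N$ points to the learner.

Keep $h=\alpha\ell$, put $h_j=2^{-j}h$, and fix $h_j$-nets $\mathcal N_j$. Choose an integer $k>\beta r$. Let $\mathcal P$ be the space of polynomials of degree at most $k$ on $\mathbb R^n$, with a fixed inner product. Draw $P_{j,b}$ independently and uniformly from its unit sphere. Using normal coordinates $\log_b$, define

$$w(q)=c\sum_{j\ge0}2^{-j}h_j^\beta\sum_{b\in\mathcal N_j}\psi_{b,h_j}(q)\,P_{j,b}(h_j^{-1}\log_bq)\,e_b.$$

Level $j$ has $C^\beta$ norm $O(c2^{-j})$. For small $c$, the map $F=F_w$ belongs to $\mathcal H$ and satisfies $|F-p|\le h$.

Let $P^\perp_{j,b}$ be the orthogonal projection of $P_{j,b}$ onto the polynomials vanishing at the rescaled samples in $B(b,3h_j)$. Put $\rho_{j,b}=\|P^\perp_{j,b}\|$. Let $\mathcal G$ be the $\sigma$-field generated by the locations, all auxiliary randomness, and all $P_{j,b}-P^\perp_{j,b}$.

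The data, the selection $g$, and the radii $\rho_{j,b}$ are $\mathcal G$-measurable. Given $\mathcal G$, the $P^\perp_{j,b}$ are independent and uniform on spheres of radii $\rho_{j,b}$ in their subspaces.

Say that $q$ has *spread at least* $\Delta$ if $\mathbb P(|F(q)-y|\ge\Delta\mid\mathcal G)\ge1/4$ for every $y$. Suppose $q\in B(b,2h_j)$ and $B(b,3h_j)$ contains at most $k$ samples. Then $q$ has spread at least

$$c\,2^{-j}h_j^\beta\rho_{j,b}\prod_{X'\in B(b,3h_j)}\frac{d(q,X')}{h_j},\tag{9}$$

where the product runs over samples.

To see this, let $z$ and $x_i$ be the rescaled coordinates of $q$ and these samples. We may assume $z\ne x_i$. The polynomial

$$\prod_i\Big\langle x-x_i,\frac{z-x_i}{|z-x_i|}\Big\rangle$$

has bounded norm, vanishes at each $x_i$, and equals $\prod_i|z-x_i|$ at $z$. Hence $|P^\perp_{j,b}(z)|\ge c\rho_{j,b}\prod_i|z-x_i|$ with conditional probability at least $1/2$. Flipping the sign of $P^\perp_{j,b}$ and using Eq. (7) proves Eq. (9).

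### C.3 The value of a cluster

For a sample $X$, let $j=j(X)\ge0$ be least such that $B(X,4h_j)$ contains at most $k$ samples. Let $b\in\mathcal N_j$ be nearest to $X$. Define

$$\xi(X)=2^{-j\beta}\rho_{j,b}\prod_{X'\in B(X,4h_j),\ X'\ne X}\frac{d(X,X')}{4h_j}\ \le1.$$

**Lemma 9.** *Let $X$ be a nearest sample to $q$, and put $d_0=d(q,X)$.*

*(i) The spread of $q$ is at least $ch^\beta\min\{1,d_0/h\}^{\beta+1}$.*

*(ii) If $d_0\le h$, the spread is at least $ch^{\beta-1}d_0\,\xi(X)$.*

*(iii) Summing over all samples, $\mathbb E\sum_X\xi(X)^{-r}\le CN$.*

*Proof.* Assume $d_0>0$. For (i), take the least $i\ge0$ with $4h_i\le d_0$. For the point $b'\in\mathcal N_i$ nearest to $q$, the ball $B(b',3h_i)$ contains no sample. Thus $\rho_{i,b'}=1$. Apply Eq. (9), noting that $2^{-i}\ge\min\{1,d_0/(8h)\}$.

For (ii), put $j=j(X)$. If $d_0>h_j$, use (i) and $(d_0/h)^\beta\ge2^{-j\beta}\ge\xi(X)$. If $d_0\le h_j$, then $q\in B(b,2h_j)$ and $B(b,3h_j)\subset B(X,4h_j)$. Every other sample satisfies $d(q,X')\ge d(X,X')/2$. Equation (9) gives the claim.

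For (iii), the Mecke formula (Last and Penrose, 2017, Chapter 4) writes the expectation as the integral of $\mathbb E\,\xi(x)^{-r}$ against the intensity, where $x$ is added to the process. We bound this integrand uniformly.

Given the locations, the relevant $\rho_{j,b}$ is the length of the projection of a uniform unit vector onto a subspace of dimension at least

$$\dim\mathcal P-k\ge(n-1)k+1>r.$$

Its negative $r$th moment is therefore bounded.

Let $\mu_j$ be the integral of $(8h_j/d(x,\cdot))^r$ over $B(x,8h_j)$ against the intensity. Since $r<n$, it is finite and at most $C2^{-jn}$. If $j(x)=j\ge1$, this ball contains at least $k$ other samples. Enlarge the product in $\xi(x)^{-r}$ to this ball and sum over its number of points. We obtain

$$\mathbb E\,\xi(x)^{-r}\le Ce^{\mu_0}+C\sum_{j\ge1}2^{j\beta r}\sum_{m\ge k}\frac{\mu_j^m}{m!}\le C+C\sum_{j\ge1}2^{j(\beta r-nk)}\le C.\qquad\square$$

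### C.4 A target that no sample serves

For a small constant $\lambda$, put $R(X)=\min\{h,\lambda\delta/\xi(X)\}$. Say that $X$ *serves* $y$ if $|F(X)-y|\le R(X)$. This relation is $\mathcal G$-measurable.

For $b\in\mathcal N_0$, let $S_{b,y}$ be the event that a sample in $B(b,h)$ serves $y$. Bounded overlap and Lemma 9(iii) give

$$\int_W\sum_b\mathbb P(S_{b,y})\,dy\le C(\lambda\delta)^r\,\mathbb E\sum_X\xi(X)^{-r}\le C\lambda^r\log N.$$

Hence $\sum_b\mathbb P(S_{b,y})\le C\lambda^r\log N$ on a deterministic set $W'\subset W$ of at least half the volume.

The event $S_{b,y}$ depends only on the samples in $B(b,5h)$ and the polynomials centered there. For fixed $y$, these events thus have a dependency graph of bounded degree, with a bound independent of $\alpha$. Each has probability at most $C\alpha^n$.

The Lovász local lemma states that $\mathbb P(\bigcap_b S_b^c)\ge\prod_b(1-x_b)$ whenever $x_b\in[0,1)$ and $\mathbb P(S_b)\le x_b\prod_{b'\sim b}(1-x_{b'})$ (Alon and Spencer, 2016, Lemma 5.1.1). For small $\alpha$, it applies with $x_b=2\mathbb P(S_{b,y})$. Thus, for $y\in W'$,

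$$\mathbb P(y\text{ is unserved})\ge\exp\Big(-4\sum_b\mathbb P(S_{b,y})\Big)\ge N^{-C\lambda^r}.$$

Whether $y$ is served depends only on samples and polynomials located in $\{|p-y|\le Ch\}$. We can therefore choose at least $cN^{r/n}$ targets in $W'$, separated by a large multiple of $h$, for which these events are independent. Fix $\lambda$ with $C\lambda^r<r/n$. With high probability, one of the targets is unserved.

Let $y$ be the first unserved target and $q=g(y)$. Both are $\mathcal G$-measurable. Let $X$ be a nearest sample to $q$, at distance $d_0$. Let $L\ge1$ bound the Lipschitz constants in $\mathcal H$. There are three cases.

- If $d_0\le R(X)/(2L)$, then $|F(q)-y|\ge R(X)/2\ge\lambda\delta/2$.
- If $d_0\ge h/(2L)$, Lemma 9(i) gives spread at least $ch^\beta$.
- Otherwise $R(X)=\lambda\delta/\xi(X)$ and $d_0>R(X)/(2L)$. Lemma 9(ii) gives spread at least $c\lambda\delta h^{\beta-1}$.

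In each case, the error is at least $c\delta\ell^{\beta-1}$ with conditional probability at least $1/4$. This completes the proofs of Theorems 2 and 3. □

## D PROOF OF PROPOSITION 4

Write configurations as $(x,z)\in\mathbb T^r\times\mathbb T^{n-r}$. By Theorem 3 and Table 1, two bounds remain.

**Lower bound for $r+1$ rules.** Use Eq. (8) with $h=\alpha\bar\ell$ and $a=ch^\beta$. There are at least $cN/\log N$ disjoint balls of radius $5h$. Each is empty with probability at least $N^{-C\alpha^n}$, and these events are pairwise negatively correlated. For small $\alpha$, Chebyshev's inequality gives an empty ball with high probability. Let $b=(y_0,z_0)$ be its center.

Condition as in Appendix C.1. If an output lies in $B(b,h)$, the error is at least $a/2$ with conditional probability at least $1/2$.

Suppose no output lies there and the error is at most $a$. Restrict the rules to the target $y_0$. Their outputs $(x,z)$ satisfy $d(x,y_0)\le Ca<h$, for small $c$, so $z\ne z_0$. Each restricted domain therefore deforms, within $\mathbb T^n$, into $\{y_0\}\times(\mathbb T^{n-r}\setminus\{z_0\})$.

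Let $\omega_1,\dots,\omega_n$ be the coordinate classes in $H^1(\mathbb T^n)$. The $r+1$ classes

$$\omega_1,\ \dots,\ \omega_r,\quad\omega_{r+1}\cdots\omega_n$$

vanish on every restricted domain. Their product is nonzero, so $r+1$ such domains cannot cover $\mathbb T^n$. This contradiction proves the bound.

**Upper bound for $r+2$ rules.** Use $h$, $\mathcal B$, and the high-probability event of Appendix B.3, for the section $y\mapsto(y,0)$. Put $\mathcal B'=\Psi_{\widehat F}(\mathcal B)$. Lemma 8 gives a section $(y,z'(y))$ at distance at least $2h$ from $\mathcal B'$, with $z'$ uniformly close to zero.

Let $O$ be the open $3h$-neighborhood of $\mathcal B'$. Its components have diameter $o(1)$, since no chain satisfies Eq. (4).

There are $r+1$ domains $U_i$ whose rules move $(x,z)$ to $(y,z)$. Define a second cover of the inputs by

$$V_1=\{d((y,z),\mathcal B')>2h\},\qquad V_2=\{(y,z)\in O\}.$$

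On $U_i\cap V_1$, stop at $(y,z)$. On $U_i\cap V_2$, both $z$ and $z'(y)$ lift continuously to $\mathbb R^{n-r}$, so continue linearly to $(y,z'(y))$.

Two open covers of a metric space, of sizes $k_1$ and $k_2$, yield a cover by $k_1+k_2-1$ sets, each a disjoint union of open subsets of the pairwise intersections. This is the standard construction behind the product inequality (Farber, 2003, proof of Theorem 11). We obtain $r+2$ exact rules whose outputs stay at least $2h$ from $\mathcal B'$. Transferring them gives error $C\ell^\beta$, as in Appendix B.3. □

## E PROOF OF THEOREM 5

**Upper bound in (a).** Put $h=A\nu^{1/\beta}\ge A\bar\ell$. Consider the balls of radius $\kappa h/2$ around a $\kappa h/2$-net. For large $A$, with high probability each contains at least $cNh^n$ samples, and its average noise is at most

$$\tau=C\sigma\sqrt{\log N/(Nh^n)}\le C\nu.$$

Choose $\widehat F\in\mathcal H$ whose average residual in every ball is at most $\tau$. The true map satisfies this constraint. By the intermediate value theorem, each coordinate of $u=F-\widehat F$ has absolute value at most $2\tau$ somewhere in each ball. Applying Lemma 7 coordinatewise gives $\|u\|_\infty\le C\nu$. Transfer an exact atlas.

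**Upper bounds in (b).** Put $h=A\bar\ell$ and $\tau=C\sigma\sqrt{\log N}$. Choose $\widehat F\in\mathcal H$ with every sample residual at most $\tau$, which is possible with high probability. Lemma 7 and the definition of $\mathcal H$ give

$$\|u\|_\infty\le C\bar\ell^\beta\sqrt{\log N},\qquad\mathrm{Lip}(u)\le C\min\{1,\bar\ell^{\beta-1}\sqrt{\log N}\}.$$

The first estimate handles the middle regime.

From the second threshold onward, use a $\delta$-fine cover. By Appendix B.1, each piece has a sample $X\in E^+$ with $\widehat F(X)$ within $C(\delta+\tau)$ of its targets. Formula (3) then has error at most

$$2\tau+C\,\mathrm{Lip}(u)(\delta+\tau)\le C(\sigma+\delta\bar\ell^{\beta-1})\sqrt{\log N}.$$

**Lower bounds.** The noiseless lower bounds persist, since a learner can add noise itself. It remains to prove a lower bound of order $\nu$ in (a) and $\sigma$ in (b), for arbitrary selections. Use Eq. (8) with

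$$h=\max\{\nu^{1/\beta},\bar\ell\},\qquad a=\lambda\sigma\sqrt{\log N/(Nh^n)}\le\lambda h^\beta,$$

where $\lambda\le1$ is small. Then $a=\lambda\nu$ in (a) and $a=\lambda\sigma$ in (b).

Flipping $\epsilon_b$ changes the stacked mean response by a vector $\Delta_b$. Since $Nh^n\ge\log N$, with high probability every bump contains at most $CNh^n$ samples. Together with a Gaussian union bound, this gives an event $G$ of probability $1-o(1)$ on which, for all $b$,

$$|\Delta_b|\le C\lambda\sigma\sqrt{\log N},\qquad|\langle\zeta,\Delta_b\rangle|\le C|\Delta_b|\sqrt{\log N}.$$

On $G$, flipping one sign while keeping the data fixed multiplies the joint density of signs and data by

$$\exp\big(\langle\zeta,\Delta_b\rangle/\sigma-|\Delta_b|^2/(2\sigma^2)\big)\ge N^{-C\lambda}.$$

Choose $J\ge ch^{-r}\ge N^{c'}$ targets separated by a large multiple of $h$. The constant $c'>0$ is independent of $\lambda$ and $\sigma$. Let $S$ be the event that every one of them is reached with error less than $a/2$. On $S$, their outputs are more than $4h$ apart.

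For target $i$, flip the sign at the net point nearest its output, keeping the data and the learner's randomness fixed. This operation is an involution. By Eq. (7), it maps $S$ into the event that target $i$ alone fails. These $J$ events are disjoint, so

$$1\ge JN^{-C\lambda}\,\mathbb P(S\cap G).$$

For $C\lambda<c'$, it follows that $\mathbb P(S)\to0$. □
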